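# Chain Inequalities for Mixed Integer Programs with Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one linear inequality in $n$ bounded continuous variables and $k$ binary variables, where each binary variable may also control the upper bound of one continuous variable. Shebalov, Park and Klabjan described the convex hull of this set for $k=1$. We describe it in the original variables for every $k$. The description consists of bounds and chain inequalities, whose coefficients are determinants and whose validity is tested on the at most $2^k$ feasible binary vectors. For $k=2$ it takes a closed form, and for each fixed $k$ separation takes $O(n\log n)$ arithmetic operations. For full-dimensional polytopes we characterize the facets and prove that the continuous coefficients of a facet take $O(k2^{k/2})$ distinct values. We also construct facets with $2^{\Omega(k/2^{\log^*k})}$ distinct continuous coefficients.

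Keywords: Mixed integer programming, Variable upper bounds, Convex hull

## 1 Introduction

Variable upper bounds model decisions to open, close or expand a capacity, as in location, production planning and network design. Cutting planes for such models are often derived from a relaxation that keeps one row of the formulation together with the bounds. We study the relaxation $S^k$ given by

$$
\begin{aligned}
&\sum_{i\in N^+}x_i-\sum_{i\in N^-}x_i+\sum_{i\in K}b_iy_i\le d\\
&0\le x_i\le w_i(y)\qquad i\in N\\
&y\in\{0,1\}^K .
\end{aligned}\tag{1}
$$

Here $N^+$ and $N^-$ partition an index set $N$ of size $n$, and $K=\{1,\dots,k\}$ with $k\ge1$. For $i\in N\cap K$ the bound is $w_i(y)=u_i+v_iy_i$. For $i\in N\setminus K$ it is the constant $u_i$, and we put $v_i=0$. The data are rational, and $b_i$ and $v_i$ may have either sign.

Let $P^k$ be the convex hull of $S^k$, and let $Y$ be the set of binary vectors that occur in $S^k$. The case $K=N$ is the set of Shebalov and Klabjan (2006). Fixing some of its binary variables gives $K\subset N$.

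The following assumption is in force throughout.

**Assumption 1.**

1. For each $i\in N$, the numbers $u_i$ and $u_i+v_i$ are nonnegative and not both zero.
2. Each $y_i$ takes both values 0 and 1 on $Y$.

If the assumption fails, then $S^k$ is empty or some variable is constant and can be removed.

Several complete descriptions of related sets rest on special coefficients. Padberg *et al.* (1985) and Wolsey and Yaman (2021) treat flow sets with constant capacities. Wolsey and Yaman (2016) treat divisible capacities, and Grobben *et al.* (2025) give a compact formulation for uniform bounds.

Other descriptions restrict the number of integer variables. Magnanti *et al.* (1993) and Atamtürk *et al.* (2001) treat sets with one integer or binary variable. Shebalov, Park and Klabjan (2013, Theorem 8) describe $P^1$ and use its facets as starting points for lifting. In their inequalities every continuous variable has coefficient $0$ or $\pm1$. For fixed $k$, the disjunctive formulation of Balas (1998) gives polynomial separation over $P^k$ using $O(2^k(n+k))$ additional variables. For constant bounds, Richard *et al.* (2003) obtain facets by lifting continuous variables.

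The closest work with several integer variables is that of Dash *et al.* (2016). Their set has $k$ unbounded nonnegative integer variables and constant bounds on the continuous variables. They prove that a facet has at most $2^k-k$ distinct nonzero continuous coefficients, and at most one if $k=2$. They also give an example with $k=3$ in which these coefficients differ.

We extend the theorem of Shebalov, Park and Klabjan from one binary variable to any number, and we estimate how complicated the facets become. Let

$$R(k)=\min\Big\{2^k-k,\ (k+1)\big(2^{(k+1)/2}+3\big)\Big\}.$$

Our main result, Theorem 4, states that $P^k$ is described by bounds and by inequalities built from chains of at most $R(k)$ subsets of $N$. The first term of $R(k)$ is the analogue of the bound of Dash *et al.* The second term, which is smaller for $k\ge8$, halves the exponent. Its proof uses that the variables are binary, so it makes no claim about their set.

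Theorem 7 shows that chains of length $2^{\Omega(k/2^{\log^*k})}$ can be necessary. Here $\log^*k$ is the number of applications of $\log_2$ needed to bring $k$ down to at most 1. A gap remains between the two bounds. For general $k$, our description also involves a validity test over $Y$ and is not a closed formula. This is to be expected, since $P^k$ is an arbitrary knapsack polytope when $N=\emptyset$.

Section 2 introduces chain inequalities, determines which of them define facets, and bounds their length. Section 3 gives the full description, its closed form for $k\le2$, and the separation algorithm. Section 4 constructs facets with many distinct coefficients, using a lemma proved in Appendix A.

## 2 Chain inequalities

We first remove the distinction between $N^+$ and $N^-$. Put $s_i=w_i(y)-x_i$ for $i\in N^+$ and $s_i=x_i$ for $i\in N^-$. This affine change of variables is invertible and preserves the absolute values of the continuous coefficients of an inequality. We use the same names for sets in both coordinate systems.

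Write $s(C)=\sum_{i\in C}s_i$ and $t^+=\max\{0,t\}$, and let $e_i$ denote a unit vector. For $C\subseteq N$ define

$$\lambda_C(y)=\sum_{i\in C\cap N^+}w_i(y)-\sum_{i\in N^-\setminus C}w_i(y)+\sum_{i\in K}b_iy_i-d .$$

Then $\lambda_C=\lambda_\emptyset+\sum_{i\in C}w_i$, so $\lambda_C(y)$ is nondecreasing in $C$ for binary $y$. The set $S^k$ becomes

$$s(N)\ge\lambda_N(y),\qquad 0\le s\le w(y),\qquad y\text{ binary}. \tag{2}$$

Hence $Y=\{\eta\in\{0,1\}^K:\lambda_\emptyset(\eta)\le0\}$. After complementing variables, $\lambda_\emptyset$ is nondecreasing in each of them. By Assumption 1, $Y$ then contains $0$ and all unit vectors. Thus $\operatorname{conv}Y$ has dimension $k$.

### 2.1 Valid inequalities

Subtracting the upper bounds for $N\setminus C$ from the first inequality of (2), and using $s\ge0$, gives

$$s(C)\ge\lambda_C(y)^+\qquad\text{for all }(s,y)\in S^k\text{ and }C\subseteq N. \tag{3}$$

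A *chain* of length $r\ge0$ is a sequence $N\supseteq C_1\supsetneq\dots\supsetneq C_r\ne\emptyset$. We put $C_{r+1}=\emptyset$ and abbreviate $\lambda_{C_j}$ to $\lambda_j$. A *chain inequality* of length $r$ is

$$\sum_{j=1}^r\pi_j\,s(C_j)\ge g(y), \tag{4}$$

where all $\pi_j$ are positive and $g$ is affine.

Every inequality $\sum_i a_is_i\ge g(y)$ with $a\ge0$ has this form. Indeed, if $\alpha_1<\dots<\alpha_r$ are the positive values among the $a_i$ and $\alpha_0=0$, take $C_j=\{i:a_i\ge\alpha_j\}$ and $\pi_j=\alpha_j-\alpha_{j-1}$. The length is therefore the number of distinct nonzero coefficients of $s$.

**Theorem 1.** Inequality (4) is valid for $P^k$ if and only if

$$\sum_{j=1}^r\pi_j\lambda_j(\eta)^+\ge g(\eta)\qquad\text{for all }\eta\in Y. \tag{5}$$

*Proof.* Sufficiency follows from (3). For necessity we use the greedy construction of Edmonds (1970). Order $N$ as $i_1,\dots,i_n$ so that each $C_j$ is one of the sets $D_t=\{i_1,\dots,i_t\}$, and put $D_0=\emptyset$. For $\eta\in Y$ define

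$$s^\eta_{i_t}=\lambda_{D_t}(\eta)^+-\lambda_{D_{t-1}}(\eta)^+ .$$

Then $0\le s^\eta\le w(\eta)$. Since $\lambda_\emptyset(\eta)^+=0$, we have $s^\eta(D_t)=\lambda_{D_t}(\eta)^+$ for all $t$. In particular $(s^\eta,\eta)\in S^k$, and substituting this point in (4) gives (5). □

For a valid chain inequality, let $T$ be the set of $\eta\in Y$ at which (5) is tight, and let

$$z(\eta)=\big(1,\eta,\lambda_1(\eta)^+,\dots,\lambda_r(\eta)^+\big)\in\mathbb R^{1+k+r}.$$

We call a valid chain inequality *basic* if the vectors $z(\eta)$, $\eta\in T$, have rank $k+r$. Choose $\eta^1,\dots,\eta^{k+r}\in T$ that attain this rank. Up to a positive factor, the inequality then reads

$$
\pm\det\begin{pmatrix}
1&y&s(C_1)&\cdots&s(C_r)\\
1&\eta^1&\lambda_1(\eta^1)^+&\cdots&\lambda_r(\eta^1)^+\\
\vdots&\vdots&\vdots&&\vdots\\
1&\eta^{k+r}&\lambda_1(\eta^{k+r})^+&\cdots&\lambda_r(\eta^{k+r})^+
\end{pmatrix}\ge0 . \tag{6}
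$$

Thus the basic inequalities are exactly the nonzero inequalities (6) that have $\pi>0$ and satisfy (5). Those of length 0 are the facet-defining inequalities of $\operatorname{conv}Y$.

**Example.** Let $S^2$ be given by

$$x_1+x_2+2y_1+2y_2\le5,\qquad 0\le x_1\le4-4y_1,\qquad 0\le x_2\le2,\qquad y\text{ binary}.$$

Here $Y=\{0,1\}^2$. For the chain $C_1=\{1,2\}$, $C_2=\{2\}$ we have $\lambda_1=1-2y_1+2y_2$ and $\lambda_2=2y_1+2y_2-3$.

At $(0,0),(1,0),(0,1),(1,1)$, the function $\lambda_1^+$ takes the values $1,0,3,1$, and $\lambda_2^+$ takes the values $0,0,0,1$. Their sum equals $1-y_1+2y_2$ on $Y$. Hence $s_1+2s_2\ge1-y_1+2y_2$ is valid, which in the original variables is

$$x_1+2x_2+3y_1+2y_2\le7. \tag{7}$$

This inequality is basic, because $T=Y$ and $\lambda_2^+$ is not affine on $Y$. □

### 2.2 Facet-defining inequalities

Consider a valid chain inequality with $T\ne\emptyset$. Its *layers* are $L_0=N\setminus C_1$ and $L_j=C_j\setminus C_{j+1}$ for $1\le j\le r$. Form a graph on $N$ and one extra node $*$. For each $\eta\in T$, insert the following edges.

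- If $j\ge1$ and $\lambda_j(\eta)>0>\lambda_{j+1}(\eta)$, join any two nodes $i,i'\in L_j$ with $w_i(\eta)>0$ and $w_{i'}(\eta)>0$.
- If $\lambda_1(\eta)<0$, join $*$ to every $i\in L_0$ with $w_i(\eta)>0$.

Let $B_1,\dots,B_m$ be the components that do not contain $*$. With $s^\eta$ as in the proof of Theorem 1, let $\rho$ be the rank of the vectors

$$\big(1,\eta,s^\eta(B_1),\dots,s^\eta(B_m)\big),\qquad\eta\in T.$$

**Theorem 2.** The face defined by (4) has dimension $n-m+\rho-1$. If $P^k$ is full-dimensional, then (4) is facet-defining if and only if $\rho=k+m$. This condition holds, in particular, when (4) is basic and the sets $B_1,\dots,B_m$ are the layers $L_1,\dots,L_r$.

*Proof.* By (3) and (5), a point $(s,\eta)\in S^k$ lies on the face exactly when $\eta\in T$ and $s(C_j)=\lambda_j(\eta)^+$ for all $j$. For fixed $\eta\in T$, these vectors $s$ form the polytope $F_\eta$ defined by $0\le s\le w(\eta)$ and

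$$s(L_j)=\lambda_j(\eta)^+-\lambda_{j+1}(\eta)^+\quad(1\le j\le r),\qquad s(L_0)\ge\sum_{i\in L_0}w_i(\eta)+\min\{0,\lambda_1(\eta)\}.$$

This polytope is a product over the layers.

For $j\ge1$, the factor is a single point if $\lambda_j(\eta)\le0$ or $\lambda_{j+1}(\eta)\ge0$. Otherwise the prescribed sum lies strictly between $0$ and $\sum_{i\in L_j}w_i(\eta)$. The directions of the factor are then spanned by the vectors $e_i-e_{i'}$ with $i,i'\in L_j$ and $w_i(\eta),w_{i'}(\eta)>0$.

The factor for $L_0$ is a single point if $\lambda_1(\eta)\ge0$. Otherwise its directions are spanned by the $e_i$ with $i\in L_0$ and $w_i(\eta)>0$.

These directions correspond to the edges of the graph. Hence the directions of all the $F_\eta$ together span

$$U=\{s:s(B_1)=\dots=s(B_m)=0\},$$

which has dimension $n-m$. The linear span of the vectors $(1,y,s)$ on the face is generated by $\{(0,0)\}\times U$ and the vectors $(1,\eta,s^\eta)$, $\eta\in T$. Taking the quotient by the first subspace shows that this span has dimension $n-m+\rho$. This proves the dimension formula and the facet criterion.

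If the $B_j$ are the layers $L_1,\dots,L_r$, the vectors defining $\rho$ are obtained from the $z(\eta)$ by an invertible linear map. For a basic inequality we then have $\rho=k+r=k+m$. □

**Example (continued).** The polytope is full-dimensional, $L_0$ is empty, and $L_1$ and $L_2$ are singletons. Therefore (7) is facet-defining.

Lifting a binary variable leaves the continuous coefficients unchanged. So (7) cannot be obtained by lifting the binary variables in the inequalities of Shebalov, Park and Klabjan for $P^1$. It also shows that the result of Dash *et al.* for two integer variables does not carry over to (1). □

### 2.3 The length of a basic inequality

Let $V=\{i\in N:v_i\ne0\}$, so that $|V|\le k$.

**Theorem 3.** The length $r$ of a basic chain inequality satisfies

$$r\le 2^k-k\qquad\text{and}\qquad r\le(|V|+1)\big(2^{(k+1)/2}+3\big).$$

In particular, $r\le R(k)$.

*Proof.* The first bound follows from $k+r\le|T|\le2^k$.

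For the second bound, divide the chain into maximal blocks on which $C_j\cap V$ is constant. There are at most $|V|+1$ blocks. Let $C_p,\dots,C_q$ be one of them. Consecutive functions $\lambda_j$ in the block differ by positive constants, so there is a vector $c$ with

$$\lambda_j(y)=cy-t_j\quad(p\le j\le q),\qquad t_p<\dots<t_q .$$

Put $m=q-p-1$. It suffices to prove $m\le2^{(k+1)/2}+1$, and we may assume $m\ge2$.

*Step 1: selecting tight vectors.* For $p<j<q$ let

$$H_j(t)=\frac{(t-t_{j-1})^+-(t-t_j)^+}{t_j-t_{j-1}}-\frac{(t-t_j)^+-(t-t_{j+1})^+}{t_{j+1}-t_j}.$$

This function vanishes outside $(t_{j-1},t_{j+1})$ and equals 1 at $t_j$. A nontrivial linear combination $H$ of the $H_j$ therefore has the form $\sum_{j=p}^q\pi'_j(t-t_j)^+$, with $\pi'\ne0$ and $\sum_j\pi'_j=0$.

Suppose $H(c\eta)=0$ for all $\eta\in T$. Then $(0,0,\pi')$, padded with zeros, is orthogonal to every $z(\eta)$ with $\eta\in T$. Since (4) is basic, $\pi'$ is a multiple of the positive vector $\pi$, which is impossible.

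Thus the matrix $(H_j(c\eta))$, with rows $\eta\in T$ and columns $p<j<q$, has rank $m$. Let $T'\subseteq T$ index $m$ independent rows. The numbers $c\eta$, $\eta\in T'$, are distinct and lie in $(t_p,t_q)$. No interval $[t_j,t_{j+1}]$ contains three of them, because the three rows would be supported on two columns.

*Step 2: reducing to one convex function.* Define

$$\psi(t)=\sum_{p<j<q}\pi_j(t-t_j)^+,\qquad h(y)=g(y)-\sum_{j\le p}\pi_j\lambda_j(y).$$

Let $\xi$ be any binary vector with $t_p\le c\xi\le t_q$. Then $\lambda_j(\xi)\ge0$ for $j\le p$, and $\lambda_\emptyset(\xi)\le\lambda_j(\xi)\le0$ for $j\ge q$. Hence $\xi\in Y$, and (5) becomes

$$\psi(c\xi)\ge h(\xi), \tag{8}$$

with equality for $\xi\in T'$.

The function $h$ is affine. The function $\psi$ is convex and has a breakpoint at each $t_j$ with $p<j<q$. By Step 1, $\psi$ is not affine on any interval containing three of the numbers $c\eta$, $\eta\in T'$.

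We use the following consequence of convexity. If $\alpha'$ and $\beta'$ lie in $(\alpha,\beta)$ and $\alpha'+\beta'=\alpha+\beta$, then

$$\psi(\alpha')+\psi(\beta')\le\psi(\alpha)+\psi(\beta), \tag{9}$$

with equality only if $\psi$ is affine on $[\alpha,\beta]$.

*Step 3: an exchange argument.* We claim that distinct pairs of vectors from $T'$ differ on distinct sets of coordinates. Suppose instead that two distinct pairs $\{\eta,\eta'\}$ and $\{\zeta,\zeta'\}$ both differ exactly on $D\subseteq K$. Label them so that

$$0<c\zeta'-c\zeta\le c\eta'-c\eta .$$

Let $\xi$ and $\xi'$ agree on $D$ with $\zeta$ and $\zeta'$, respectively, and let both agree with $\eta$ outside $D$. Then

$$\xi+\xi'=\eta+\eta',\qquad \xi'-\xi=\zeta'-\zeta .$$

Put $I=[c\eta,c\eta']$, $J=[c\zeta,c\zeta']$ and $I'=[c\xi,c\xi']$. The interval $I'$ has the midpoint of $I$ and the length of $J$, so $I'\subseteq I$. By (8) and convexity,

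$$\psi(c\xi)+\psi(c\xi')\ge h(\xi)+h(\xi')=h(\eta)+h(\eta')=\psi(c\eta)+\psi(c\eta')\ge\psi(c\xi)+\psi(c\xi').$$

Equality holds throughout. By (9), if $I'\ne I$ then $\psi$ is affine on $I$. Moreover, (8) is tight at $\xi$ and $\xi'$, and so

$$\psi(c\xi')-\psi(c\xi)=h(\xi')-h(\xi)=h(\zeta')-h(\zeta)=\psi(c\zeta')-\psi(c\zeta).$$

Applying (9) to the four endpoints of $I'$ and $J$ shows that if $I'\ne J$, then $\psi$ is affine on $\operatorname{conv}(I'\cup J)$.

Since $I\ne J$, at least one of these two conclusions applies. If exactly one applies, then $I'=J$ or $I'=I$, and $\psi$ is affine on $\operatorname{conv}(I\cup J)$. The same holds if both apply, because the two intervals on which $\psi$ is affine share the nondegenerate interval $I'$. But $\operatorname{conv}(I\cup J)$ contains at least three of the numbers selected in Step 1. This contradicts Step 2 and proves the claim.

The claim gives $\binom m2\le2^k-1$, and hence $m\le2^{(k+1)/2}+1$. □

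## 3 The polytope with $k$ binary variables

This section shows that the basic inequalities suffice to describe $P^k$. We then evaluate the description for $k\le2$ and turn to separation.

### 3.1 Full description of the convex hull

**Theorem 4.** For every $k$, the polytope $P^k$ is described by the bounds $s\le w(y)$ and the basic chain inequalities (6) of length at most $R(k)$.

If $P^k$ is full-dimensional, the coefficients of $x$ in any facet-defining inequality take at most $R(k)$ distinct nonzero absolute values.

*Proof.* All listed inequalities are valid. Let $(\bar s,\bar y)\notin P^k$ satisfy $\bar s\le w(\bar y)$. Choose a valid inequality $\sum_i a_is_i\ge g(y)$ that this point violates.

If $a_i<0$, replace $s_i$ by $w_i(y)$ in the inequality. It remains valid, because raising $s_i$ to its upper bound preserves (2). It remains violated, because $a_iw_i(\bar y)\le a_i\bar s_i$. After all such replacements we have a valid chain inequality that is violated.

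Among the valid and violated chain inequalities, choose one of minimum length $r$ and fix its chain. The pairs $(g,\pi)$ satisfying $\pi\ge0$ and (5) form a polyhedral cone in $\mathbb R^{1+k+r}$. This cone is pointed because $\operatorname{conv}Y$ has dimension $k$. It is therefore generated by its extreme rays, and one of them gives a violated inequality.

By Theorem 1 that inequality is valid. All its multipliers $\pi_j$ are positive, since otherwise it would be a shorter chain inequality. The $k+r$ independent tight constraints that define the ray consequently all belong to (5). Hence the inequality is basic, and $r\le R(k)$ by Theorem 3.

The last statement follows because a description of a full-dimensional polytope contains a positive multiple of every facet-defining inequality. □

The next two subsections use a dual form of the theorem. For a family $\mathcal C$ of subsets of $N$, consider the following system in $\mu\in\mathbb R^Y$:

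$$\mu\ge0,\qquad\sum_{\eta\in Y}\mu_\eta=1,\qquad\sum_{\eta\in Y}\mu_\eta\eta=y,\qquad\sum_{\eta\in Y}\mu_\eta\lambda_C(\eta)^+\le s(C)\quad(C\in\mathcal C). \tag{10}$$

**Lemma 1.** Let $s\le w(y)$. If $(s,y)\in P^k$, then (10) is solvable for the family of all subsets of $N$. Conversely, if (10) is solvable for each chain $\mathcal C$, then $(s,y)\in P^k$.

*Proof.* For the first statement, write $(s,y)$ as a convex combination of points of $S^k$. Let $\mu_\eta$ be the total weight of the points with binary part $\eta$, and apply (3).

For the converse, take a valid chain inequality and a solution $\mu$ for its chain. Averaging (5) with weights $\mu$ shows that $(s,y)$ satisfies the inequality. Theorem 4 now applies. □

### 3.2 One and two binary variables

For $k\le2$, either $|Y|=k+1$ or $Y=\{0,1\}^2$. The following theorem covers both cases.

**Theorem 5.**

(a) Suppose $|Y|=k+1$, where $k$ is arbitrary. Let $g_C$ be the affine function that agrees with $\lambda_C^+$ on $Y$. Then $P^k$ is described by $y\in\operatorname{conv}Y$, $s\le w(y)$, and $s(C)\ge g_C(y)$ for $C\subseteq N$.

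(b) Suppose $Y=\{0,1\}^2$. Define

$$
\begin{aligned}
g_C(y)&=\lambda_C(0,0)^+(1-y_1-y_2)+\lambda_C(1,0)^+y_1+\lambda_C(0,1)^+y_2,\\
\Delta_C&=\lambda_C(1,1)^+-\lambda_C(1,0)^+-\lambda_C(0,1)^++\lambda_C(0,0)^+ .
\end{aligned}
$$

Then $P^2$ is described by $0\le y\le1$, $s\le w(y)$, and the following inequalities for $C,D\subseteq N$:

$$s(C)\ge g_C(y),\qquad s(C)\ge g_C(y)+\Delta_C(y_1+y_2-1)\qquad\text{if }\Delta_C\ge0, \tag{11}$$

$$s(C)\ge g_C(y)+\Delta_Cy_1,\qquad s(C)\ge g_C(y)+\Delta_Cy_2\qquad\text{if }\Delta_C<0, \tag{12}$$

$$\frac{s(C)-g_C(y)}{\Delta_C}+\frac{s(D)-g_D(y)}{|\Delta_D|}\ge0\qquad\text{if }\Delta_C>0>\Delta_D\text{ and }C,D\text{ are nested}. \tag{13}$$

Let $\delta_i=\pm1$ for $i\in N^\pm$. If $b_i(b_i+\delta_iv_i)\ge0$ for all $i\in N\cap K$, then family (13) is empty.

*Proof.* In case (a), $Y$ is affinely independent. The first three conditions of (10) are solvable exactly when $y\in\operatorname{conv}Y$, and they imply $\sum_\eta\mu_\eta\lambda_C(\eta)^+=g_C(y)$. Lemma 1 gives the result.

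In case (b), we have $\lambda_C(\eta)^+=g_C(\eta)+\Delta_C\eta_1\eta_2$ on $Y$. With $\theta=\mu_{(1,1)}$, system (10) is equivalent to

$$\max\{0,y_1+y_2-1\}\le\theta\le\min\{y_1,y_2\},\qquad\Delta_C\theta\le s(C)-g_C(y)\quad(C\in\mathcal C).$$

A set with $\Delta_C>0$ gives an upper bound on $\theta$, and a set with $\Delta_C<0$ gives a lower bound. A set with $\Delta_C=0$ gives (11) directly. Comparing every lower bound with every upper bound yields $0\le y\le1$ and (11)–(13) for the sets in $\mathcal C$. By Lemma 1 only chains are needed, so $C$ and $D$ may be taken nested.

For the last statement, let $c_1,c_2$ be the coefficients of $y_1,y_2$ in $\lambda_C$. By convexity of $t^+$, $\Delta_C>0$ implies $c_1c_2>0$, and $\Delta_C<0$ implies $c_1c_2<0$. We have $c_i\in\{b_i,b_i+\delta_iv_i\}$ for $i\in N\cap K$, and $c_i=b_i$ otherwise. Under the stated condition, $c_1c_2$ cannot take both signs as $C$ varies. □

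Part (a) concerns a Cayley embedding; see Vielma (2018) for such formulations in general. For $k=1$ it gives

$$s(C)\ge\lambda_C(0)^+(1-y_1)+\lambda_C(1)^+y_1 .$$

Families (15) and (20) of Shebalov, Park and Klabjan are instances of the cases $\lambda_C(0)<0<\lambda_C(1)$ and $\lambda_C(1)<0<\lambda_C(0)$, respectively.

The statement in their 2013 manuscript includes the second case only for $1\in C\cap N^+$, although its proof also uses it for $1\in N^-\setminus C$. These further inequalities are needed. For example, $x_2\le2+y_1$ is a facet of this kind for the set $x_2-x_1\le1$, $0\le x_1\le1+3y_1$, $0\le x_2\le3$, $y_1$ binary.

**Example (continued).** Table 1 lists (11) and (12). The only member of (13) is (7). Together with $x\ge0$ and $0\le y\le1$, these inequalities describe $P^2$. □

| $C$ | $g_C$ | $\Delta_C$ | Inequalities |
|---|---|---|---|
| $\{1\}$ | $y_2$ | $-1$ | $x_1+3y_1+y_2\le4$ and $x_1+4y_1\le4$ |
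| $\{2\}$ | $0$ | $1$ | $x_2\le2$ and $x_2+y_1+y_2\le3$ |
| $\{1,2\}$ | $1-y_1+2y_2$ | $-1$ | $x_1+x_2+2y_1+2y_2\le5$ and $x_1+x_2+3y_1+y_2\le5$ |

Table 1: Inequalities of length one in the example

### 3.3 Separation

**Theorem 6.** For each fixed $k$, one can decide whether a given point lies in $P^k$, and find a violated valid inequality if it does not, with $O(n\log n)$ arithmetic operations and comparisons.

*Proof.* Let $(s,y)$ be the point. First check $s\le w(y)$. Then sort $N\setminus K$ by nondecreasing $s_i/u_i$. Let $\mathcal C$ consist of all unions of a subset of $N\cap K$ with an initial segment of this order. There are at most $2^k(n+1)$ such sets, and prefix sums give the data of (10) in $O(n)$ operations.

We show that a solution $\mu$ for $\mathcal C$ is a solution for every $C\subseteq N$. Given $C$, put

$$A=\{\eta\in Y:\lambda_C(\eta)>0\},\qquad\omega=\sum_{\eta\in A}\mu_\eta,\qquad\varphi(D)=\sum_{\eta\in A}\mu_\eta\lambda_D(\eta)-s(D).$$

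Adding $i\in N\setminus K$ to $D$ changes $\varphi$ by $\omega u_i-s_i$. Hence the set

$$C'=(C\cap K)\cup\{i\in N\setminus K:s_i/u_i<\omega\},$$

which belongs to $\mathcal C$, satisfies

$$\sum_{\eta\in Y}\mu_\eta\lambda_C(\eta)^+-s(C)=\varphi(C)\le\varphi(C')\le\sum_{\eta\in Y}\mu_\eta\lambda_{C'}(\eta)^+-s(C')\le0 .$$

By Lemma 1, membership in $P^k$ is therefore equivalent to solvability of (10) for $\mathcal C$. This system has at most $2^k$ variables and $O(n)$ constraints. Linear programs in fixed dimension can be solved in time linear in the number of constraints (Megiddo 1984).

If the system is infeasible, use bisection to find its shortest infeasible initial segment. Retain the last row of that segment in all later tests and repeat on the preceding rows, until the retained rows alone are infeasible. They form a minimal infeasible subsystem, so by Helly's theorem there are at most $2^k+1$ of them. The search thus uses $O(\log n)$ feasibility tests.

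Farkas' lemma for this subsystem gives an affine function $g$ and multipliers $\pi_C\ge0$, at most $2^k+1$ of them nonzero. They satisfy $\sum_C\pi_C\lambda_C^+\ge g$ on $Y$, while $\sum_C\pi_Cs(C)<g(y)$ at the given point. By (3), $\sum_C\pi_Cs(C)\ge g(y)$ is the required valid inequality. □

## 4 Facets with many distinct coefficients

Chains of length one suffice for $k=1$, and the example shows that length two is needed for $k=2$. We now show that the required length grows almost exponentially, even when all bounds are constant.

The construction encodes many points of a parabola with few binary variables. For related constructions, see Carstensen (1983) on parametric 0-1 programs and Kortenkamp *et al.* (1997) on planar projections of 0-1 polytopes. Here the encoding must be enforced by a single constraint with very few auxiliary variables.

An *$m$-bit squaring system* consists of linear equations in binary variables $y$ and two affine functions $X(y)$ and $Z(y)$, all with integer coefficients. We require that the values of $(X,Z)$ on the solutions are exactly the pairs $(j,j^2)$ with $j=0,\dots,2^m-1$.

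**Lemma 2.** There is a constant $c_0\ge1$ such that, for every $m\ge1$, some $m$-bit squaring system has at most $c_0\,m\,2^{\log^*m}$ variables.

The proof is given in Appendix A.

**Theorem 7.** There is a constant $\gamma>0$ with the following property. For every sufficiently large $k$, there is a full-dimensional polytope $P^k$, with $N=N^-$ and all $w_i\equiv1$, that has a facet whose continuous coefficients take at least

$$2^{\gamma k/2^{\log^*k}}$$

distinct nonzero absolute values.

*Proof.* Put $m=\lfloor k/(c_02^{\log^*k})\rfloor$ and $n=2^m-1$. By Lemma 2 there is an $m$-bit squaring system with at most $k$ variables.

We combine its equations $E_i(y)=0$ into one by the classical aggregation method (see Bradley 1971). Let $B$ be an integer larger than every $|E_i(y)|$ on binary vectors, and put $E=\sum_iB^iE_i$. If $E(y)=0$, the first nonzero $E_i(y)$ would be divisible by $B$. Hence $E(y)=0$ exactly on the solutions of the system.

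Choose an integer $M$ larger than $n+|X(y)|+|Z(y)|$ for all binary $y$, and consider the set

$$\sum_{i=1}^nx_i\ge X(y)+ME(y),\qquad0\le x\le1,\qquad y\text{ binary}.$$

It has the form (1) with $N=N^-$, and $Y=\{y:E(y)\le0\}$. Substitute out any binary variables that are constant on $Y$. Then add binary variables with zero coefficients until there are exactly $k$. Assumption 1 now holds.

For $0\le j\le n$, let $y^j$ be a solution of the squaring system with $X(y^j)=j$, and let $x^j=e_1+\dots+e_j$. The polytope $P^k$ contains $[0,1]^n\times\{y^0\}$ and projects onto $\operatorname{conv}Y$. It is therefore full-dimensional.

We claim that

$$f(x,y):=\sum_{i=1}^n(2i-1)x_i-Z(y)-ME(y)\ge0$$

is valid. If $E(y)\le-1$, this follows from the choice of $M$. If $E(y)=0$ and $X(y)=j$, then $\sum_ix_i\ge j$, and so $\sum_i(2i-1)x_i\ge j^2=Z(y)$. Equality holds at the $n+1$ affinely independent points $(x^j,y^j)$.

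By linear programming duality, $f$ is a positive combination of affine functions $f_t$, where each $f_t\ge0$ is facet-defining. Every $f_t$ vanishes at all the points $(x^j,y^j)$. The affine functions on $\mathbb R^{n+k}$ that vanish at these points form a space of dimension $k$. By Carathéodory's theorem for cones, at most $k$ of the $f_t$ are needed.

Let $a_1,\dots,a_n$ be the coefficients of $x$ in one of them, and put $a_0=0$. Feasibility of $(e_1,y^0)$ gives $a_1\ge0$. For $1\le j<n$, feasibility of $(x^j-e_j+e_{j+1},y^j)$ gives $a_{j+1}\ge a_j$.

Thus all $n$ differences $a_j-a_{j-1}$ are nonnegative in each $f_t$, and the corresponding differences are all positive in $f$. Some $f_t$ therefore has at least $n/k$ positive differences, and hence at least $n/k$ distinct positive coefficients. Since $n/k=(2^m-1)/k$, the theorem follows with $\gamma=1/(2c_0)$. □

Theorem 7 limits the strategy of fixing binary variables and lifting them afterwards. Suppose one of these facets is obtained by lifting only binary variables from a facet of a full-dimensional restriction with $k'$ free binary variables. Lifting preserves the continuous coefficients, so Theorem 4 forces $k'=\Omega(k/2^{\log^*k})$.

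We do not know whether the lower bound can be raised to $2^{\Omega(k)}$. An AND gate with inputs $\xi,\xi'$ and output $\zeta$ is modeled by $\xi+\xi'=2\zeta+\zeta'$ with $\zeta'$ binary, and negation is linear. Boolean circuits of linear size for squaring would thus give squaring systems of linear size, and with them an exponential lower bound. Replacing $R(k)$ by $2^{o(k)}$ would consequently rule out such circuits.

## A Proof of Lemma 2

*Proof.* We verify a square recursively through its residues, an idea familiar from modular multiplication algorithms such as that of Schönhage (1966).

Let $\kappa(m)$ be the least number of variables in an $m$-bit squaring system. It is finite, since one can use a variable for each pair $(j,j^2)$ and require these variables to sum to 1.

Let $m$ be large and put $\ell=\lceil\log_2m\rceil+2$, so that $2^\ell\ge4m$. By the prime number theorem, the number of primes in $(2^{\ell-1},2^\ell)$ is

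$$(1+o(1))\frac{2^{\ell-1}}{\ell\ln2}\ \ge\ (1+o(1))\frac{2m}{\ell\ln2}.$$

Since $\ln2<1$, we can select $\lceil2m/(\ell-1)\rceil$ of these primes. Their product exceeds $4^m$.

Introduce $3m$ binary variables and put

$$X=\sum_{i=0}^{m-1}2^i\xi_i,\qquad Z=\sum_{i=0}^{2m-1}2^i\zeta_i .$$

For each selected prime $p$, add a smallest $\ell$-bit squaring system on new variables, with functions $X_p$ and $Z_p$. Add also two integers $U_p,W_p\in[-2^\ell,2^\ell)$, each written as $-2^\ell$ plus a binary expansion in $\ell+1$ new variables. Impose

$$\sum_{i=0}^{m-1}(2^i\bmod p)\,\xi_i=X_p+pU_p,\qquad\sum_{i=0}^{2m-1}(2^i\bmod p)\,\zeta_i=Z_p+pW_p .$$

In any solution, $Z\equiv Z_p=X_p^2\equiv X^2\pmod p$ for every selected prime. Both $Z$ and $X^2$ lie in $[0,4^m)$, so $Z=X^2$.

Conversely, let $X=j$ and $Z=j^2$ with $0\le j<2^m$. Choose a solution of each smaller system with $X_p=j\bmod p$. The two equations then determine integers $U_p\in[0,m)$ and $W_p\in(-p,2m)$, which lie in the allowed range.

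We have constructed an $m$-bit squaring system, and therefore

$$\kappa(m)\le3m+\Big\lceil\frac{2m}{\ell-1}\Big\rceil\big(\kappa(\ell)+2\ell+2\big).$$

Fix $m_0\ge32$ such that, for all $m\ge m_0$, the construction applies, $\ell\le m/2$, and $\lceil2m/(\ell-1)\rceil\le(2m/\ell)(1+2/\ell)$. Put $\sigma(m)=\kappa(m)/m+9$. For $m\ge m_0$ we obtain

$$\sigma(m)\le12+2\Big(1+\frac2\ell\Big)\big(\sigma(\ell)-6\big)\le2\Big(1+\frac2\ell\Big)\sigma(\ell).$$

Iterate this inequality until the argument falls below $m_0$. Since $\ell\le\log_2m+3$ and $m\ge32$, we have $\ell/2\le\log_2(m/2)$. There are thus at most $\log^*m$ steps. The successive values of $\ell$ decrease by a factor of at least two, so the product of the factors $1+2/\ell$ is at most $e^4$. Hence $\sigma(m)=O(2^{\log^*m})$, which proves the lemma. □
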